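# BEYOND LSQR: THE STRUCTURED BACKWARD ERROR FOR REGULARIZED LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the problem $\min_x \|Ax-b\|^2+\lambda^2\|x\|^2$, the solvers LSQR, LSMR, and LSMB use a backward error that lets $\lambda I$ be replaced by an arbitrary nearby matrix. We ask which Krylov iterates are best when only $A$, $b$, and the scalar $\lambda$ may be perturbed. We find that the segment from LSMR to LSQR must be extended past LSQR, where it reaches the iterate of CRAIG-MR. In exact arithmetic, at every step before breakdown, one of these three iterates has structured backward error within a factor of 5 of the smallest in the Krylov subspace. We also give a stopping rule that adds $O(1)$ work per step to LSQR and LSMR. Its bound is within a factor of 4 of the best that the same matrix-vector products can guarantee for any point of the subspace. With the usual weighting of $A$ and $b$ and with $\lambda\le\|A\|_2$, the worst-case cost of not extending the segment is a factor of order $\|A\|_2/\lambda$. On an explicit family, the new rule stops within two steps at an accuracy that LSQR, LSMR, and LSMB need more than $1/\lambda$ steps to reach.

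**Key words.** least-squares problem, Tikhonov regularization, LSQR, LSMR, LSMB, CRAIG-MR, Golub–Kahan process, structured backward error, stopping criteria

**AMS subject classifications.** 65F10, 65F20, 65F22

## 1. Introduction

We study iterative methods that, given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\lambda>0$, solve

$$\min_x\left\|\begin{pmatrix}A\\ \lambda I\end{pmatrix}x-\begin{pmatrix}b\\0\end{pmatrix}\right\|.\tag{1.1}$$

The algorithm LSMB of Hallman and Gu [9] minimizes a quantity closely related to the backward error over a Krylov subspace. Its iterates lie on the segment between those of LSQR [15] and LSMR [5], and its error estimate improves on the better of theirs by at most $\sqrt2$.

All three solvers treat (1.1) as an ordinary least-squares problem. Their stopping rules therefore show that $x$ solves a nearby problem, but not a nearby problem of the form (1.1). Hallman and Gu remark that a structured backward error may be more natural, and set it aside in order to keep their iterates on the segment [9, sect. 5.7]. We ask what this choice costs: *where are the iterates with small structured backward error, and how much better are they than the points of the segment?*

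They lie on the same line, but possibly on the other side of LSQR. The extended segment ends at the iterate of CRAIG-MR [14], which is MINRES applied to $(AA^T+\lambda^2I)z=b$ with $x=A^Tz$. We prove the following in exact arithmetic, for every step before breakdown.

1. The best of LSMR, LSQR, and CRAIG-MR minimizes the structured backward error over the whole Krylov subspace to within a factor of 5 (Theorem 5.3). This concerns the true error, and it does not say which of the three is best.
2. LSMR and CRAIG-MR have cheap error bounds. The smaller one is within a factor of 4 of the best guarantee that the computed matrix-vector products allow for a point of the subspace (Theorem 5.5).
3. Every point of the LSMB segment can lose a factor of order $\|A\|_2/\lambda$, and this can last for order $\|A\|_2/\lambda$ steps (Theorem 6.2). Under a standard normalization, the better endpoint never loses more (Theorem 6.1).

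Krylov methods that minimize a backward error for linear systems include GMBACK [12] and the recent MINBERR [3]. Relations among Golub–Kahan methods, viewed through quasi-definite or shifted skew-symmetric systems, are developed in [14, 4], and the algebra of section 2 is in that spirit. The CRAIG-MR iterate is not new. Our contribution is to establish its role for the backward error.

**1.1. Overview.** Section 2 puts the three iterates in common coordinates. Section 3 defines and estimates the structured backward error. Section 4 derives the extended segment and an algorithm, LSMT. Section 5 proves the error bounds and their near-optimality. Section 6 makes the comparison with LSMB, and section 7 concludes.

**1.2. Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_2$ for the spectral norm, and $e_j$ for the $j$th coordinate vector. A weight $\tau\in(0,\infty]$ is fixed throughout. For a vector $x$, set

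$$r=b-Ax,\qquad g=A^Tr-\lambda^2x,\qquad N=(\|x\|^2+\tau^{-2})^{1/2},\qquad \omega=\|r\|/N.$$

Superscripts on $x$ carry over to these quantities. Backward errors are considered only for $x\ne0$. The step number $k$ is omitted when it is fixed.

## 2. The Golub–Kahan process, LSQR, LSMR, and CRAIG-MR

**2.1. Golub–Kahan bidiagonalization.** Starting from $\beta_1u_1=b$, the process [6] produces matrices $U_{k+1}$ and $V_{k+1}$ with orthonormal columns such that

$$AV_k=U_{k+1}B,\qquad A^TU_{k+1}=V_{k+1}L^T.\tag{2.1}$$

Here $L$ is lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_{k+1}$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and $B=LJ^T$ with $J=[I_k,\ 0]$. We assume that $k\ge1$ and that $\alpha_j,\beta_j>0$ for $j\le k+1$. If one of these numbers vanishes, LSQR has solved (1.1).

Let $\mathcal K_k=\operatorname{Span}(V_k)$. We use three of its points.

- The LSQR iterate $x^C$ minimizes (1.1) over $\mathcal K_k$. It is the conjugate-gradient (CG) iterate for $(A^TA+\lambda^2I)x=A^Tb$.
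- The LSMR iterate $x^M$ minimizes $\|g\|$ over $\mathcal K_k$.
- The CRAIG-MR iterate is $x^D=A^Tz$, where $z$ minimizes $\|b-(AA^T+\lambda^2I)z\|$ over $\operatorname{Span}(U_k)$. The superscript stands for "dual." We put $s^D=\lambda^2z$.

**2.2. A common subproblem.** Define $p,q\in\mathbb R^{k+1}$ by $p_1=1/\beta_1$, $q_1=p_1/\alpha_1$, and

$$\beta_{j+1}p_{j+1}=-\alpha_jp_j-\lambda^2q_j,\qquad \alpha_{j+1}q_{j+1}=p_{j+1}-\beta_{j+1}q_j.\tag{2.2}$$

By induction, $p_j$ and $q_j$ are nonzero with sign $(-1)^{j-1}$. In matrix form, $Lq=p$ and $B^Tp=-\lambda^2Jq$. The first $k$ entries of $(L^TL+\lambda^2I)q$ thus vanish, and multiplying by $q^T$ determines the last:

$$(L^TL+\lambda^2I)q=\rho\,e_{k+1}/q_{k+1},\qquad \rho=\|p\|^2+\lambda^2\|q\|^2.\tag{2.3}$$

We pair each $x=V_ky$ with a trial residual $s=U_{k+1}w$. Then $r-s=U_{k+1}c$ and $A^Ts-\lambda^2x=V_{k+1}d$, where

$$c=\beta_1e_1-By-w,\qquad d=L^Tw-\lambda^2J^Ty.\tag{2.4}$$

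Set

$$G=(B^TB+\lambda^2I)^{-1},\qquad H=(LL^T+\lambda^2I)^{-1},\qquad w^0=\lambda^2\beta_1He_1,$$

and write $x^C=V_ky^C$ and $r^C=U_{k+1}w^C$, so that $y^C=\beta_1GB^Te_1$.

**LEMMA 2.1.** *The map $(y,w)\mapsto(c,d)$ is an affine bijection onto the hyperplane $p^Tc+q^Td=1$, with inverse*

$$y=y^C-G(B^Tc+Jd),\qquad w=w^0-H(\lambda^2c-Ld).\tag{2.5}$$

*The pairs $(x^C,r^C)$, $(x^M,r^M)$, and $(x^D,s^D)$ correspond respectively to*

$$(c,d)=(0,\ e_{k+1}/q_{k+1}),\qquad (0,\ q/\|q\|^2),\qquad (p/\|p\|^2,\ 0).$$

*Proof.* Substituting (2.4) gives $p^Tc+q^Td=\beta_1p_1=1$ and verifies (2.5). Hence the map is injective, and both spaces have dimension $2k+1$.

The condition $c=0$ means that $s=r$, in which case $g=V_{k+1}d$. LSQR then imposes $Jd=0$, and LSMR minimizes $\|d\|$. The condition $d=0$ means that $z=s/\lambda^2$ lies in $\operatorname{Span}(U_k)$ and $x=A^Tz$. In that case $U_{k+1}c=b-(AA^T+\lambda^2I)z$, and CRAIG-MR minimizes $\|c\|$. ∎

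Since $HL=L(L^TL+\lambda^2I)^{-1}$, equations (2.3) and (2.5) give

$$w^C=w^0+HLe_{k+1}/q_{k+1}=w^0+p/\rho.\tag{2.6}$$

The singular values of $GB^T$ and $HL$ have the form $\sigma/(\sigma^2+\lambda^2)\le1/(2\lambda)$. Taking $c=0$ in (2.5), we obtain

$$\|x-x^C\|\le\|g\|/\lambda^2,\qquad \|r-r^C\|\le\|g\|/(2\lambda)\qquad(x\in\mathcal K_k).\tag{2.7}$$

## 3. Motivation for LSMT

**DEFINITION 3.1.** *The* structured backward error *of $x$ is*

$$\mu(x)=\inf\left\{\big(\|E\|^2+\tau^2\|f\|^2+(\hat\lambda-\lambda)^2\big)^{1/2}:\ (A+E)^T\big[b+f-(A+E)x\big]=\hat\lambda^2x\right\},$$

*where $f=0$ if $\tau=\infty$. We write $\mu_0(x)$ for the same infimum with $\hat\lambda=\lambda$.*

The change $(\hat\lambda-\lambda)I$ is charged its spectral norm. Any heavier charge, such as its Frobenius norm, gives an error between $\mu$ and $\mu_0$.

**3.1. Estimates of $\mu(x)$.** The closest earlier results are the following.

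- In 1995, Waldén, Karlson, and Sun [18] found the backward error of the ordinary least-squares problem. The 1997 estimate of Karlson and Waldén [11] is accurate to a factor of $\sqrt2$ [7], and in 2026 Hallman [8] gave a variational formula. Applied to (1.1), these results do not preserve the block $\lambda I$.
- In 1999, Cox and Higham [2] considered least squares over a sphere, as did Malyshev [13] in 2001. There the datum is a bound on $\|x\|$ rather than $\lambda$.
- In 2024, Ahmad and Khatun [1] derived structured backward errors for saddle point systems and applied them to weighted regularized least squares.

These works evaluate a given approximate solution. To optimize over $x$, we use the quantities

$$\epsilon(x,s)=\left(\frac{\|r-s\|^2}{N^2}+\frac{\|A^Ts-\lambda^2x\|^2}{\|s\|^2}\right)^{1/2},\qquad \chi(x)=\inf_{s\ne0}\epsilon(x,s).$$

They measure the cost of repairing the equations $s=b-Ax$ and $A^Ts=\lambda^2x$ with two separate perturbations of $A$. For $\lambda=0$, the idea of merging two such perturbations goes back to Kiełbasiński and Schwetlick (see [10, Chap. 20]). For $\lambda>0$, we can merge them by moving $\lambda$. As in [18], we first fix the direction of the perturbed residual.

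**THEOREM 3.2.** *For every $x\ne0$,*

$$\min\left\{\sqrt{\omega^2+\lambda^2},\ \chi(x)/\sqrt2\right\}\le\mu(x)\le\min\left\{\sqrt{\omega^2+\lambda^2},\ \chi(x)\right\}.\tag{3.1}$$

*If $\epsilon(x,s)\le\lambda/2$ and $\|s\|/\|x\|\notin(\lambda/3,3\lambda)$, then also $\mu_0(x)\le\sqrt2\,\epsilon(x,s)$.*

*Proof.* For any vector $a$, the minimum of $\tau^2\|f\|^2+\|a+f\|^2/\|x\|^2$ over $f$ is $\|a\|^2/N^2$. Each of $\mu^2$, $\mu_0^2$, $\epsilon^2$, and $\omega^2$ is therefore the infimum over $f$ of $\tau^2\|f\|^2$ plus its value for $\tau=\infty$ and right-hand side $b+f$. So it suffices to treat $\tau=\infty$. After scaling $b$, $x$, and $s$, we may assume that $\|x\|=1$.

For a unit vector $u$, put

$$\phi=u^Tr,\quad \psi=u^TAx,\quad \sigma=\tfrac12(\phi+\psi),\quad \delta=\tfrac12(\phi-\psi),$$

$$R^2=\|r-\phi u\|^2+\|A^Tu-\psi x\|^2,\qquad \Gamma=\big|\,|\sigma|-\sqrt{\delta^2+\lambda^2}\,\big|.$$

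For real $\xi$, the matrix

$$E=(r-\phi u)x^T-u(A^Tu-\psi x)^T+\xi ux^T$$

satisfies $\|E\|^2=R^2+\xi^2$, $\;r-Ex=(\phi-\xi)u$, and $(A+E)^Tu=(\psi+\xi)x$. It is feasible precisely when $\hat\lambda^2=(\phi-\xi)(\psi+\xi)$, that is, when

$$(\delta-\xi)^2+\hat\lambda^2=\sigma^2.\tag{3.2}$$

The distance from $(\delta,\lambda)$ to the circle of radius $|\sigma|$ about the origin is $\Gamma$. The least squared cost in this family is thus $R^2+\Gamma^2$.

Conversely, let $(E,\hat\lambda)$ be feasible with $r-Ex\ne0$. Let $u$ be the direction of $r-Ex$, and set $\xi=u^TEx$. Feasibility forces

$$(I-uu^T)Ex=r-\phi u,\qquad (I-xx^T)E^Tu=-(A^Tu-\psi x),$$

as well as (3.2). The squared cost is then at least $R^2+\Gamma^2$. If instead $r-Ex=0$, then $\hat\lambda=0$, and the least squared cost is $\omega^2+\lambda^2$. Therefore

$$\mu(x)^2=\min\Big\{\omega^2+\lambda^2,\ \min_{\|u\|=1}(R^2+\Gamma^2)\Big\}.\tag{3.3}$$

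Now let $s=tu$ with $t\ne0$, and put $\sigma_0=\frac12(t+\lambda^2/t)$ and $\delta_0=\frac12(t-\lambda^2/t)$. Then

$$\epsilon(x,s)^2=R^2+2(\sigma-\sigma_0)^2+2(\delta-\delta_0)^2.\tag{3.4}$$

As $t$ varies, $(\sigma_0,\delta_0)$ traces both branches of $|\sigma_0|=(\delta_0^2+\lambda^2)^{1/2}$. The right side is 1-Lipschitz in $\delta_0$, so $\Gamma\le|\sigma-\sigma_0|+|\delta-\delta_0|$, and hence $\epsilon^2\ge R^2+\Gamma^2$. Choosing $\delta_0=\delta$ on the nearer branch gives $\epsilon^2=R^2+2\Gamma^2$. With (3.3), this proves (3.1).

For the last claim, take $t=\|s\|$. The hypotheses give $\sigma_0\ge5\lambda/3$ and $|\sigma-\sigma_0|\le\lambda/\sqrt8$, so $\sigma\ge5\lambda/4$. On $[5\lambda/4,\infty)$ the function $(\sigma^2-\lambda^2)^{1/2}$ has slope at most $5/3$. Solve (3.2) with $\hat\lambda=\lambda$, giving $\delta-\xi$ the sign of $\delta_0$. Then

$$\xi^2\le\big(|\delta-\delta_0|+\tfrac53|\sigma-\sigma_0|\big)^2\le4(\delta-\delta_0)^2+4(\sigma-\sigma_0)^2,$$

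and (3.4) yields $R^2+\xi^2\le2\epsilon^2$. ∎

**3.2. An estimate of Karlson–Waldén type.** For every $s$,

$$g=A^T(r-s)+(A^Ts-\lambda^2x).\tag{3.5}$$

Suppose that $r\ne0$, and replace the denominator $\|s\|$ in $\epsilon$ by $\|r\|$. By (3.5), minimizing over $s$ is then a minimum-norm problem, with value

$$\nu(x)=\big\|(A^TA+\omega^2I)^{-1/2}g\big\|/N.$$

Since $\big|\|s\|-\|r\|\big|\le\|r-s\|$, we have $\nu\le\chi(1+\chi/\omega)$, and $\chi\le\nu/(1-\nu/\omega)$ when $\nu<\omega$.

The usual Karlson–Waldén estimate for (1.1) has the same form, but its shift is at least $\omega^2+\lambda^2$ rather than $\omega^2$. When $\omega\ll\lambda$, it gives much less weight to the small singular values of $A$.

## 4. Algorithm LSMT

**4.1. LSQR is a convex combination of LSMR and CRAIG-MR.** Following [9], we freeze $\omega$ at a value $\tilde\omega>0$ and consider

$$\min_{x\in\mathcal K_k}\big\|(A^TA+\tilde\omega^2I)^{-1/2}g\big\|.\tag{4.1}$$

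We use [9, Thm. 4.1], which states that for some $\tilde\beta\ge0$ depending on $\tilde\omega$,

$$V_{k+1}^T(A^TA+\tilde\omega^2I)^{-1}V_{k+1}=S^{-1},\qquad S=L^TL+\tilde\beta^2e_{k+1}e_{k+1}^T+\tilde\omega^2I.$$

**THEOREM 4.1.** *Let $x(\gamma)=x^C+\gamma(x^M-x^C)$. Then $x^D=x(\gamma^D)$ with $\gamma^D=-\lambda^2\|q\|^2/\|p\|^2$. The solution of (4.1) is $x(\gamma)$ with*

$$\gamma=\frac{(\tilde\omega^2-\lambda^2)\|q\|^2}{\|p\|^2+\tilde\omega^2\|q\|^2+\tilde\beta^2q_{k+1}^2}\in(\gamma^D,1).$$

*In particular, it lies beyond LSQR exactly when $\tilde\omega<\lambda$.*

*Proof.* By Lemma 2.1 and $B^Tp=-\lambda^2Jq$,

$$x^M-x^C=-V_kGJq/\|q\|^2,\qquad x^D-x^C=\lambda^2V_kGJq/\|p\|^2.$$

This gives the first claim. Problem (4.1) minimizes $d^TS^{-1}d$ subject to $c=0$ and $q^Td=1$, so its solution is $d=Sq/(q^TSq)$. By (2.3), $Sq$ equals $(\tilde\omega^2-\lambda^2)q$ plus a multiple of $e_{k+1}$. Hence $d=\gamma q/\|q\|^2+(1-\gamma)e_{k+1}/q_{k+1}$ with the stated $\gamma$. ∎

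**4.2. Pseudocode for LSMT.** The algorithm, in which T stands for Tikhonov, monitors the two ends of the extended segment through

$$\eta^D=\frac1{\|p\|N^C},\qquad \eta^M=\frac1{\|q\|\,\|r^C\|},\qquad \eta=\min\{\eta^D,\eta^M\}.$$

1. (Initialize) Start LSQR and LSMR for (1.1) on a shared bidiagonalization. Set $p_1=1/\beta_1$ and $q_1=p_1/\alpha_1$.
2. For $k=1,2,\dots$ carry out steps 3–5.
3. (Advance) Take one step of LSQR and LSMR. At breakdown, return the exact solution given by LSQR.
4. (Update the bounds) Compute $p_{k+1}$ and $q_{k+1}$ from (2.2). Update $\|p\|^2$, $\|q\|^2$, $\eta^D$, and $\eta^M$.
5. (Test) If $\eta$ is at most the tolerance, stop. Return $x^M$ if $\eta=\eta^M$, and $x^C+\gamma^D(x^M-x^C)$ otherwise.

LSQR supplies $\|x^C\|$ and $\|r^C\|^2+\lambda^2\|x^C\|^2$ by scalar recurrences. The work beyond LSQR and LSMR is thus $O(1)$ per step and one vector combination at exit.

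## 5. Error estimates

**5.1. Norms of the iterates.** We use the fact that CG iterates for a positive definite system, started from zero, increase in norm [16, Thm. 2.1]. Define

$$X=y^Cq^T-GJ,\qquad W=w^0p^T-\lambda^2H.$$

**LEMMA 5.1.** *The following bounds hold.*

(a) $\|X\|\le\|q\|\|x^C\|$, $\ \|W\|\le\|p\|\|w^0\|$, *and* $\|w^0\|\le\|r^C\|$.

(b) $\|p\|\|r^C\|\ge1$, *or equivalently* $\eta^D\le\omega^C$.

(c) $\operatorname{tr}G\le1/\eta^2$ *and* $\operatorname{tr}H\le2/\eta^2$.

(d) $\|x^M\|\le\|x^C\|\le\|x^D\|$ *and* $\|s^D\|\le\|r^C\|\le\|r^M\|$.

*Proof.* Let $1\le j\le k+1$. The LSQR iterate $x_{j-1}^C$, paired with its residual, has $c=0$ and $d$ parallel to $e_j$. Thus $d=e_j/q_j$, and (2.5) gives

$$V_kXe_j=q_jx^C_{j-1}.$$

Similarly, let $z_{j-1}\in\operatorname{Span}(e_1,\dots,e_{j-1})$ be the CG iterate for $(LL^T+\lambda^2I)z=\beta_1e_1$, a system whose solution is $w^0/\lambda^2$. The pair $(y,w)=(JL^Tz_{j-1},\lambda^2z_{j-1})$ has $d=0$ and $c$ parallel to $e_j$. Thus $c=e_j/p_j$, and

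$$We_j=p_j\lambda^2z_{j-1}.$$

Monotonicity of the CG norms gives the first two bounds in (a). These formulas also show that $X$ and $W$ have zero diagonals, so

$$\operatorname{tr}G=(Jq)^Ty^C,\qquad \lambda^2\operatorname{tr}H=p^Tw^0.\tag{5.1}$$

In particular $p^Tw^0>0$, and (2.6) gives the last bound in (a). Next,

$$p^Tw^C=p^T(\beta_1e_1-By^C)=1+\lambda^2\operatorname{tr}G,\tag{5.2}$$

which proves (b).

By (5.1) and (b), $\operatorname{tr}G\le\|q\|N^C\le1/(\eta^D\eta^M)$. Combining (2.6), (5.1), and (5.2) gives $\operatorname{tr}H=\operatorname{tr}G+\|q\|^2/\rho$. By (b), $\|q\|^2/\rho\le\|q\|^2/\|p\|^2\le(\eta^M)^{-2}$. This proves (c).

Finally, $x^M=V_kXq/\|q\|^2$ and $s^D=U_{k+1}Wp/\|p\|^2$. So (a) gives $\|x^M\|\le\|x^C\|$ and $\|s^D\|\le\|r^C\|$. Since $x^C$ lies strictly between $x^M$ and $x^D$, convexity gives $\|x^C\|\le\|x^D\|$. Since $x^C$ minimizes $\|r\|^2+\lambda^2\|x\|^2$ over $\mathcal K_k$, we also get $\|r^C\|\le\|r^M\|$. ∎

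The iterates $x^C$ and $x^M$ are nonzero, because $g^C$ and $g^M$ are not parallel to $v_1$. Hence $x^D=A^Ts^D/\lambda^2$ and $s^D$ are nonzero too. Lemma 2.1, part (d), and Theorem 3.2 now justify the stopping rule.

**COROLLARY 5.2.** $\mu(x^D)\le\epsilon(x^D,s^D)\le\eta^D$ *and* $\mu(x^M)\le\epsilon(x^M,r^M)\le\eta^M$.

**5.2. Three iterates suffice.** Put $\zeta=\min\{\eta^D,\eta^M,\chi(x^C)\}$. This number is positive because $x^C$ does not solve (1.1).

**THEOREM 5.3.** *For every nonzero $x\in\mathcal K_k$,*

$$\min\{\mu(x^D),\mu(x^C),\mu(x^M)\}\le\zeta\le\Big(\sqrt7+\min\{2,\zeta/\lambda\}\Big)\mu(x)\le5\mu(x).$$

*Proof.* The first inequality follows from Corollary 5.2 and (3.1). For the second, we bound both terms on the left of (3.1) from below.

Let $F^2=\|r\|^2+\lambda^2\|x\|^2$ and $x=V_ky$. Then

$$F^2=\|r^C\|^2+\lambda^2\|x^C\|^2+(y-y^C)^TG^{-1}(y-y^C).$$

Lemma 5.1(b) and (c) give $N\le N^C+\|y-y^C\|\le2F/\eta$. Since $F^2\le N^2(\omega^2+\lambda^2)$,

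$$\eta\le2\sqrt{\omega^2+\lambda^2}.\tag{5.3}$$

It remains to bound $\epsilon=\epsilon(x,s)$ for an arbitrary nonzero $s\in\mathbb R^m$. Write $s=U_{k+1}w+s_\perp$ with $U_{k+1}^Ts_\perp=0$. By (2.1), $A^Ts_\perp$ is orthogonal to $V_k$, so

$$A^Ts_\perp=-\theta\,v_{k+1}/q_{k+1}+d_\perp,\qquad V_{k+1}^Td_\perp=0,$$

for some scalar $\theta$. Let $(c,d)$ be given by (2.4), and set $\tilde d=d-\theta e_{k+1}/q_{k+1}$. Then

$$\epsilon^2=\frac{\|c\|^2+\|s_\perp\|^2}{N^2}+\frac{\|\tilde d\|^2+\|d_\perp\|^2}{\|s\|^2},\qquad p^Tc+q^T\tilde d+\theta=1.\tag{5.4}$$

Define

$$T=\|p\|\|c\|+\|q\|\|\tilde d\|+|\theta|\ge1,$$

and let $t_D,t_M,t_C$ be its three summands divided by $T$, in that order. They sum to one.

We first bound the denominators in (5.4). Using (2.6) and (5.4), we can rewrite (2.5) as

$$y=(p^Tc+\theta)y^C+X\tilde d-GB^Tc,\qquad w=Wc+(q^T\tilde d)w^0+\theta w^C+HL\tilde d.$$

Let $\kappa=\max\{\|GB^T\|_2,\|HL\|_2\}$. Since $\|GB^T\|_2^2\le\|G\|_2$ and $\|HL\|_2^2\le\|H\|_2$, Lemma 5.1(c) and the remark before (2.7) give

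$$\kappa\le\min\{\sqrt2/\eta,\ 1/(2\lambda)\}.\tag{5.5}$$

Put $\xi=\|s_\perp\|/(T\|r^C\|)$. Lemma 5.1(a) and $T\ge1$ give

$$N\le TN^C+\kappa\|c\|,\qquad \|s\|\le T\|r^C\|\sqrt{1+\xi^2}+\kappa\|\tilde d\|.$$

Suppose for now that $\kappa\epsilon<1$. Since $\|c\|\le\epsilon N$ and $\|\tilde d\|\le\epsilon\|s\|$, the last term in each bound can be absorbed on the left. Substitution in (5.4) yields

$$\Big(\frac{\epsilon}{1-\kappa\epsilon}\Big)^2\ge(t_D\eta^D)^2+\frac{(t_M\eta^M)^2}{1+\xi^2}+Z,\qquad Z=(\xi\omega^C)^2+\frac{\|d_\perp\|^2}{T^2\|r^C\|^2+\|s_\perp\|^2}.\tag{5.6}$$

We bound $Z$ in two ways. Lemma 5.1(b) gives $Z\ge\xi^2\eta^2$. If $\theta\ne0$, consider the trial residual $s'=r^C+s_\perp/\theta$ for LSQR. Because $g^C=v_{k+1}/q_{k+1}$, we have $A^Ts'-\lambda^2x^C=d_\perp/\theta$. As $|\theta|\le T$,

$$t_C^2\,\epsilon(x^C,s')^2=(\xi\omega^C)^2+\frac{\|d_\perp\|^2}{T^2\|r^C\|^2+(T/\theta)^2\|s_\perp\|^2}\le Z.$$

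Hence $Z\ge\zeta^2\max\{\xi^2,t_C^2\}$, and this also holds if $\theta=0$.

The function $h\mapsto t_M^2/(1+h)+h$ is nondecreasing for $h\ge0$. Treating $\xi\le t_C$ and $\xi>t_C$ separately, we find that the right side of (5.6) is at least $\zeta^2$ times

$$t_D^2+\frac{t_M^2}{1+t_C^2}+t_C^2\ \ge\ \max\Big\{t_C^2,\ \frac1{3+t_C^2}\Big\}\ \ge\ \frac27.$$

The first inequality uses Cauchy–Schwarz, and the second follows by comparing $t_C^2$ with $1/2$. Therefore

$$1/\epsilon\le\sqrt{7/2}\,/\zeta+\kappa,$$

which is also true when $\kappa\epsilon\ge1$. By (5.5) and $\zeta\le\eta$,

$$\zeta\le\big(\sqrt7+\min\{2,\zeta/\lambda\}\big)\,\chi(x)/\sqrt2.$$

Together with (5.3) and (3.1), this completes the proof. ∎

For accurate solutions of low-residual problems, $\lambda$ need not move at all.

**COROLLARY 5.4.** *Suppose that $\|r^C\|\le\lambda\|x^C\|/4$. If a nonzero $x\in\mathcal K_k$ satisfies $\mu(x)\le\lambda\|x^C\|/(60N^C)$, then*

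$$\min\{\mu_0(x^D),\mu_0(x^C),\mu_0(x^M)\}\le7\mu(x)\le7\mu_0(x).$$

*Proof.* By Theorem 5.3, $\zeta<4.9\mu(x)\le\lambda\|x^C\|/(12N^C)\le\lambda/12$. The iterate $\hat x$ that attains $\zeta$ has a trial residual $s$ with $\epsilon(\hat x,s)\le4.9\mu(x)$. By the last part of Theorem 3.2, it suffices to check that $\|s\|\le\lambda\|\hat x\|/3$.

For $(x^D,s^D)$ this follows from Lemma 5.1(d). For $x^C$ it follows from $\|s\|\le\|r^C\|+\epsilon N^C$. For $(x^M,r^M)$ we have $\|g^M\|=\eta^M\|r^C\|\le\lambda\|r^C\|/12$, so (2.7) gives $\|r^M\|\le\frac{25}{24}\|r^C\|$ and $\|x^M\|\ge\frac{47}{48}\|x^C\|$. ∎

**5.3. Stopping criteria.** Call $A'\in\mathbb R^{m\times n}$ *compatible* if $A'V_k=AV_k$ and $A'^TU_{k+1}=A^TU_{k+1}$. A guarantee based only on these products must hold for every compatible matrix. Write $\mu_{A'}$ for the structured backward error with $A'$ in place of $A$.

**THEOREM 5.5.** *For every nonzero $x\in\mathcal K_k$, there is a compatible $A'$ such that*

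$$\eta\le\big(2+\min\{2,\eta/\lambda\}\big)\mu_{A'}(x)\le4\mu_{A'}(x).$$

*If $m\ge k+2$, the same holds for every nonzero $x\in\mathbb R^n$.*

*Proof.* For $x\in\mathcal K_k$, take $A'=U_{k+1}LV_{k+1}^T$, which has the same $\eta$ as $A$. In the proof of Theorem 5.3 we now have $A'^Ts_\perp=0$, so $t_C=0$. The right side of (5.6) is at least

$$\eta^2\Big(t_D^2+\frac{t_M^2}{1+\xi^2}+\xi^2\Big)\ge\eta^2(t_D^2+t_M^2)\ge\eta^2/2.$$

Thus $1/\epsilon\le\sqrt2/\eta+\kappa$, and the claim follows from (5.5), (5.3), and (3.1).

For $x\notin\mathcal K_k$, choose unit vectors $u\perp U_{k+1}$ and $v\perp V_k$ with $v^Tx\ne0$. Every matrix $A'=A+tuv^T$ is compatible. If $\mu_{A'}(x)$ stayed bounded as $t\to\infty$, dividing the equation in Definition 3.1 by $t^2$ would give $vv^Tx=0$. Hence $\mu_{A'}(x)$ is unbounded. ∎

## 6. Comparison with LSMB

**6.1. An upper bound on the gain.** Extending the segment can help substantially only when $\omega^C$ is small compared with $\lambda$. The condition on $\tau$ below covers both $\tau=\infty$ and the usual choice $\tau=\|A\|/\|b\|$.

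**THEOREM 6.1.** *For every nonzero $x\in\mathcal K_k$,*

$$\min\{\mu(x^C),\mu(x^M)\}\le10\sqrt{1+(\lambda/\omega^C)^2}\ \mu(x).$$

*If $\lambda\le\|A\|_2\le\tau\|b\|$, the factor on the right is at most $25\|A\|_2/\lambda$.*

*Proof.* Let $K=(1+(\lambda/\omega^C)^2)^{1/2}$. By Theorem 5.3, it suffices to show that $\mu(x^C)\le2K\eta^D$.

By (2.3) and (2.6), the pair $(y^C,w^0)$ has $c=p/\rho$ and $d=\lambda^2q/\rho$. Thus $\|c\|\le1/\|p\|$ and $\|d\|\le\lambda/(2\|p\|)$. If $\|w^0\|\ge\|r^C\|/2$, this pair has $\epsilon\le K\eta^D$. Otherwise (2.6) gives $1/\|p\|\ge\|r^C\|/2$, so $\omega^C\le2\eta^D$, and (3.1) gives $\mu(x^C)\le K\omega^C\le2K\eta^D$.

For the last claim, $B^Tw^C=\lambda^2y^C$ implies that $\|x^C\|\le\|A\|_2\|r^C\|/\lambda^2$. Also

$$1/\tau\le\|b\|/\|A\|_2\le\|r^C\|/\|A\|_2+\|x^C\|\le2\|A\|_2\|r^C\|/\lambda^2.$$

Hence $\lambda/\omega^C\le\sqrt5\|A\|_2/\lambda$ and $K\le\sqrt6\|A\|_2/\lambda$. ∎

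**6.2. Problems that attain this order.** Let $\ell\ge10$ be an integer, and set $\lambda=1/\ell$, $m=n=\ell+2$, and $b=e_1$. Let $A$ be lower bidiagonal with

$$\text{diagonal }(1,\ \lambda^2,\ \lambda^{1/2},\ 1,\dots,1),\qquad \text{subdiagonal }(\lambda^2,\ \lambda,\ 1,\dots,1).$$

Then $1\le\|A\|_2\le2$, and the Golub–Kahan process reproduces the entries of $A$, with $u_j=v_j=e_j$.

**THEOREM 6.2.** *For this problem and any $\tau\in[1,\infty]$,*

$$\eta_2^D\le1.03\lambda^3\qquad\text{and}\qquad \mu_0(x_2^D)\le1.5\lambda^3.$$

*For every $k$ with $1\le k\le n-1$, every convex combination $x$ of $x_k^C$ and $x_k^M$ satisfies*

$$\mu(x)\ge\lambda^2/60.$$

*Proof.* Write $P_j=|p_j|$ and $Q_j=|q_j|$. From (2.2), $P_1=Q_1=1$ and

$$Q_2=\lambda^{-4}(1+\lambda^2+\lambda^4),\qquad P_3=\lambda^{-3}(1+2\lambda^2+2\lambda^4),\qquad Q_3=\lambda^{-1/2}(P_3+\lambda Q_2).$$

For $j\ge3$, let $Y_j=Q_j+\alpha_jP_j/\lambda$. Then $Y_3\le3.1\lambda^{-7/2}$, and (2.2) gives

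$$Y_{j+1}=(1+\lambda+\lambda^2)Q_j+(1+\lambda)\alpha_jP_j/\lambda\le Y_j/(1-\lambda).$$

Since $(1-\lambda)^{-(\ell-1)}<2.72$, we have $Q_j\le9\lambda^{-7/2}$ for $3\le j\le n$.

Define a test vector $z$ by $z_1=0$, $z_2=1$, and $z_j=(-1)^j\lambda^{1/2}$ for $j\ge3$. Then $\|z\|=\sqrt2$ and $Az=\lambda^2e_2$. For $j\ge2$ we have $z_jq_j<0$ and $|z_j|\ge\lambda^4Q_j/9$. By Lemma 2.1,

$$-z^Tg^C=\frac{|z_{k+1}|}{Q_{k+1}}\ge\frac{\lambda^4}9,\qquad -z^Tg^M\ge\frac{\lambda^4}9\Big(1-\frac1{\|q\|^2}\Big)\ge\frac{\lambda^4}{10}.$$

So $|z^Tg|\ge\lambda^4/10$ on the whole segment.

We next bound the norms. The first LSQR iterate is $x_1^C=e_1/(1+\lambda^2+\lambda^4)$, so $\|x_k^C\|\ge0.98$ and $\|r_1^C\|\le\sqrt2\lambda^2$. Comparing the objective (1.1) at $x_k^C$ and at $e_1$ gives $\|x_k^C\|^2\le1+\lambda^2$. Both $\|g_1^C\|$ and $\|g_k^M\|$ are at most $1/Q_2\le\lambda^4$. Apply (2.7) to $x_1^C$ and to $x_k^M$, and use Lemma 5.1(d). On the whole segment we obtain

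$$\|r\|\le\sqrt2\lambda^2+\lambda^3\le1.6\lambda^2,\qquad N\le1.42.$$

For any $s\ne0$, multiplying (3.5) by $z^T$ gives

$$\lambda^4/10\le\epsilon\big(\lambda^2N+\sqrt2\|s\|\big),\qquad \|s\|\le\|r\|+\epsilon N.$$

If $\epsilon\le\lambda^2/40$, the right side of the first inequality is at most $3.8\lambda^4/40$, which is impossible. Thus $\chi(x)\ge\lambda^2/40$, and (3.1) gives $\mu(x)\ge\lambda^2/60$.

Finally, $\eta_2^D\le1/(0.98P_3)\le1.03\lambda^3$. Lemma 5.1(d) gives $\|s^D\|/\|x^D\|\le1.6\lambda^2/0.98\le\lambda/3$. The last part of Theorem 3.2 then yields $\mu_0(x_2^D)\le\sqrt2\,\eta_2^D\le1.5\lambda^3$. ∎

For $\ell>120$ and tolerance $2\lambda^3$, LSMT therefore stops within two steps. No iterate of LSQR, LSMR, or LSMB meets that tolerance before step $\ell+2$, however the parameters of LSMB are chosen. The upper bound keeps $\lambda$ fixed and the lower bound lets it move, so the separation holds for every error between $\mu$ and $\mu_0$.

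The example also shows that the customary stopping rule can stop too early for the structured error. Stewart's bound [17] on the unstructured error of $x_1^C$ is

$$\|g_1^C\|\big/\big(\|r_1^C\|^2+\lambda^2\|x_1^C\|^2\big)^{1/2}\le1.03\lambda^3,$$

although $\mu(x_1^C)\ge\lambda^2/60$.

## 7. Conclusion

The line through LSQR and LSMR remains the right place to look when perturbations must preserve the form of a regularized problem, but the segment between them is too short. Extended to CRAIG-MR, it always contains a point whose structured backward error is within a factor of 5 of the best in the Krylov subspace. Its two ends also provide a stopping rule within a factor of 4 of the best that the computed products can support there. The gain over the LSMB segment can be of order $\|A\|_2/\lambda$, both in accuracy and in the number of steps.

The constants 5 and 4 are not claimed to be sharp. The analysis assumes exact arithmetic, and Theorem 6.2 is a worst-case statement. We have not run numerical experiments, so we make no claim about the size of the gain on typical problems.

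## References

[1] S. S. Ahmad and P. Khatun, *Structured backward errors for special classes of saddle point problems with applications*, arXiv:2408.11610, 2024.

[2] A. J. Cox and N. J. Higham, *Backward error bounds for constrained least squares problems*, BIT, 39 (1999), pp. 210–227.

[3] M. Dereziński, Y. Nakatsukasa, and E. Rebrova, *Towards universal convergence of backward error in linear system solvers*, arXiv:2604.16075, 2026.

[4] K. Du, J.-J. Fan, X.-H. Sun, F. Wang, and Y.-L. Zhang, *On Krylov subspace methods for skew-symmetric and shifted skew-symmetric linear systems*, arXiv:2307.16460, 2023.

[5] D. C.-L. Fong and M. Saunders, *LSMR: An iterative algorithm for sparse least-squares problems*, SIAM J. Sci. Comput., 33 (2011), pp. 2950–2971.

[6] G. H. Golub and W. Kahan, *Calculating the singular values and pseudo-inverse of a matrix*, SIAM J. Numer. Anal., 2 (1965), pp. 205–224.

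[7] S. Gratton, P. Jiránek, and D. Titley-Peloquin, *On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 822–836.

[8] E. Hallman, *A variational equation and lower bound for the linear least-squares backward error*, arXiv:2605.09211, 2026.

[9] E. Hallman and M. Gu, *LSMB: Minimizing the backward error for least-squares problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1295–1317.

[10] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[11] R. Karlson and B. Waldén, *Estimation of optimal backward perturbation bounds for the linear least squares problem*, BIT, 37 (1997), pp. 862–869.

[12] E. M. Kasenally, *GMBACK: A generalised minimum backward error algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 16 (1995), pp. 698–719.

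[13] A. N. Malyshev, *Optimal backward perturbation bounds for the LSS problem*, BIT, 41 (2001), pp. 430–432.

[14] D. Orban and M. Arioli, *Iterative Solution of Symmetric Quasi-Definite Linear Systems*, SIAM, Philadelphia, 2017.

[15] C. C. Paige and M. A. Saunders, *LSQR: An algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[16] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[17] G. W. Stewart, *Research, development, and LINPACK*, in Mathematical Software III, Academic Press, New York, 1977, pp. 1–14.

[18] B. Waldén, R. Karlson, and J.-G. Sun, *Optimal backward perturbation bounds for the linear least squares problem*, Numer. Linear Algebra Appl., 2 (1995), pp. 271–286.
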